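# Wavelet thresholding on tree-shaped blocks for samples with random design: exact adaptive $\mathbb L^p$ rates on every interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a random design of unknown density. We show that one wavelet block thresholding estimator attains the optimal adaptive rate under the $\mathbb L^p$ risk on every interval, whatever its position and length. The regression function needs Besov regularity only near that interval and may be arbitrary elsewhere. The upper and lower bounds agree up to constants in the regular, critical and sparse zones. The threshold constant depends on an upper bound for $p$, and we prove that no estimator is exactly optimal for all $p$ at once.

## 1. Motivations

Block thresholding selects wavelet coefficients in groups. Since Hall et al. (1999) and Cai (1999), it has been valued for combining good global rates with adaptation to local smoothness. For regression with random design, Chesneau (2007) bounded the global $\mathbb L^p$ risk of BlockShrink, $p\ge2$, over the Besov balls $B^s_{\pi,r}(M)$. His theorem requires a known design density, a known bound on the regression function and $s>1/\pi+1/2$. It loses logarithmic factors in the critical zone and in the part of the regular zone where $\pi<p$. For global $\mathbb L^p$ rates without the latter loss in Gaussian models, see Juditsky (1997).

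A global risk does not show whether an estimator does well on each part of the domain. Two lines of work address this question.

The first allows the smoothness to be local, at the cost of logarithms. Goldenshluger and Nemirovski (1997) treat functions with Sobolev regularity on an unknown interval and come within a power of $\log n$ of the minimax $\mathbb L^p$ risk there. See also Nemirovski (2000, Chapter 3), and Ročková and Rousseau (2024) for local Hölder regularity.

The second seeks exact rates. For the white noise model, $p=2$ and global Hölder balls, Cai and Low (2005) found the optimal adaptive rate on an interval of any given length. The estimator attaining it is built for that interval. They state the goal of one estimator that is optimal on all intervals, and prove that BlockJS reaches it up to a factor $\log\log n$.

We reach this goal without any loss, in a setting that contains the theorem of Chesneau (2007). Our contributions bear on three points.

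- *The statistical approach.* Both the risk and the smoothness assumption are local. We determine the exact adaptive rate as a function of the length of the interval, for $1\le p<\infty$ and in all three zones. One estimator attains it on all intervals. This is the main new result.
- *The model.* The design density is unknown and need not be smooth. No bound on the regression function is used, and $s>1/\pi$ suffices.
- *The dependence on $p$.* Chesneau (2007) asks for a procedure that adapts to the $\mathbb L^p$ risk for all $p$. We show that no estimator attains his rates for all $p$, whereas an arbitrarily slowly growing extra factor is enough.

The proof rests on two properties of blocks shaped as subtrees. Retained noise dies out geometrically below the significant coefficients, which makes the estimator local. Discarded signal has small energy on every subtree, so the logarithmic price of adaptation is paid once per interval instead of once per resolution level.

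Section 2 describes the model, the function classes and the estimator. Section 3 states the results. Section 4 proves the upper bound and Section 5 the lower bounds.

## 2. Model, wavelet bases and estimator

### 2.1. The model

The data are $(X_i,Y_i)$, $1\le i\le n$, with

$$Y_i=f(X_i)+z_i. \tag{2.1}$$

The $z_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the design. The $X_i$ are i.i.d. on $[0,1)$ with a density $g$ such that $0<g_0\le g\le g_1<\infty$. None of $g,g_0,g_1$ is known. We identify $[0,1)$ with the circle. For an interval $I$ of length $h\in(0,1]$, the risk of an estimator $\check f$ on $I$ is

$$R_I(\check f,f)=\mathbb E_f\int_I|\check f(x)-f(x)|^p\,dx.$$

### 2.2. Wavelets and local Besov classes

Let $\phi,\psi$ be compactly supported orthonormal father and mother wavelets, continuous or Haar, with $\int\phi=1$. We index their periodized dilates and translates by nodes $\nu=(j,k)$, $j\ge0$, $0\le k<2^j$, and write $|\nu|=j$. The constant $1$ and the $\psi_\nu$ form an orthonormal basis. Let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}_k\phi_{j,k}$. Recall that $\sum_k\phi_{j,k}=2^{j/2}$.

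The intervals $Q_\nu=[k2^{-j},(k+1)2^{-j})$, ordered by inclusion, turn the nodes into a binary tree. Each node counts among its own ancestors and descendants.

There is an integer $A$ such that $\phi_\nu$ and $\psi_\nu$ vanish outside the $A2^{-j}$-neighbourhood $\tilde Q_\nu$ of $Q_\nu$. They are bounded by $C2^{j/2}$. The sets $\tilde Q_\nu$ of one level have bounded overlap, and $\tilde Q_\nu\subset\tilde Q_\mu$ when $\nu$ descends from $\mu$. By Hölder's inequality, for $1\le q\le\infty$,

$$\Big\|\sum_ku_k\psi_{j,k}\Big\|_q\le C2^{j(\frac12-\frac1q)}\|u\|_q,\qquad 2^{j(\frac12-\frac1q)}\big\|(\langle F,\psi_{j,k}\rangle)_k\big\|_q\le C\|F\|_q. \tag{2.2}$$

The same holds for $\phi$, so the $P_j$ are uniformly bounded on $\mathbb L^q$.

Let $\pi,r\in[1,\infty]$, $s>1/\pi$ and $a=s+1/2-1/\pi>1/2$. With $\beta_j=(\langle f,\psi_{j,k}\rangle)_k$, the ball $B^s_{\pi,r}(M)$ is defined by

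$$|\langle f,1\rangle|+\big\|(2^{ja}\|\beta_j\|_\pi)_{j\ge0}\big\|_r\le M.$$

Its elements are identified with their uniformly convergent wavelet series. Starting the basis at another level only changes $M$ by a constant factor. Put

$$\lambda=\sqrt{\log n/n},\qquad h_*=(\lambda/M)^{1/a}.$$

The number $h_*$ is the usual bandwidth for adaptive estimation at a point. Let $I^*$ be the set of points within distance $\max(h,h_*)$ of $I$. The *local class* is

$$B^s_{\pi,r}(M;I)=\{f\text{ measurable}:\ f=f^\circ\text{ on }I^*\text{ for some }f^\circ\in B^s_{\pi,r}(M)\}.$$

It contains $B^s_{\pi,r}(M)$, with equality when $I=[0,1)$.

### 2.3. The estimator

Define $J$ by $2^J\le n/(\log n)^2<2^{J+1}$, and call the dyadic intervals of length $2^{-J}$ *cells*. For large $n$, the restriction of $V_J$ to a cell $Q$ is a rescaled copy of a fixed finite-dimensional space of bounded functions. Let $e_Q$ be the column vector formed by an $\mathbb L^2(Q)$-orthonormal basis of it, so that $|e_Q|\le C2^{J/2}$. Set

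$$G_Q=\sum_{i:X_i\in Q}e_Q(X_i)e_Q(X_i)^\top,\qquad \sigma^2=\max_Q\|G_Q^{-1}\|_{\rm op}.$$

If some $G_Q$ is singular or $\sigma>1$, put $\hat f_n=0$. Otherwise form the least squares fit on each cell and its wavelet coefficients:

$$\tilde f|_Q=e_Q^\top G_Q^{-1}\sum_{i:X_i\in Q}e_Q(X_i)Y_i,\qquad y_\nu=\langle\tilde f,\psi_\nu\rangle\quad(|\nu|<J).$$

A *block with top $\mu$* is a set of descendants of $\mu$, of levels less than $J$, which contains $\mu$ and the parent of each of its other elements. It is *rooted* if $\mu=(0,0)$. Given $d>0$, let $\hat T$ be the smallest maximizer of

$$\sum_{\nu\in T}(y_\nu^2-d^2\sigma^2)$$

over the rooted blocks and the empty set. The estimator is

$$\hat f_n=\langle\tilde f,1\rangle+\sum_{\nu\in\hat T}y_\nu\psi_\nu. \tag{2.3}$$

*Comments.*

- The admissible sets $T$ are stable under unions, intersections and removal of all descendants of a node. Hence $\hat T$ is well defined. Writing $y_{\mathcal B}$ for the restriction of $y$ to $\mathcal B$, we also have
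$$\|y_{\mathcal B\setminus\hat T}\|_2^2\le d^2\sigma^2\,\#\mathcal B\quad\text{for every rooted block }\mathcal B, \tag{2.4}$$
$$\|y_{\hat T_\mu}\|_2^2\ge d^2\sigma^2\,\#\hat T_\mu\quad\text{for every }\mu\in\hat T, \tag{2.5}$$
where $\hat T_\mu$ is the set of descendants of $\mu$ in $\hat T$. As in BlockShrink, the mean square of a block is compared with a multiple of the noise variance.
- The selection rule is classical. It is penalized tree pruning (Donoho, 1997; Baraniuk, 1999), and is computed in one pass from the leaves to the root. Cai and Low (2005) and Autin et al. (2011) also use blocks that cross resolution levels. What is new here is the local $\mathbb L^p$ theory of this rule.
- The estimator does not depend on $I,s,\pi,r,M$ or $g$.

## 3. Main results

Fix $p\in[1,\infty)$, $\pi,r\in[1,\infty]$, $s>1/\pi$ and $\delta>0$. The radius may vary with $n$, subject to

$$n^{-1/2+\delta}\le M\le n^{s-1/\pi-\delta}. \tag{3.1}$$

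Any fixed $M$ is allowed when $\delta$ is small. Unless stated otherwise, the constants $c,C$ and the meaning of "$n$ large" depend only on $p,s,\pi,r,\delta,g_0,g_1$ and the wavelets. In particular, they do not depend on $I$, $M$ or $d$. Put

$$\alpha_1=\frac s{2s+1},\qquad \alpha_2=\frac{s-1/\pi+1/p}{2(s-1/\pi)+1},\qquad \epsilon=\pi s+\frac{\pi-p}2,$$

$$\gamma=1-\frac p{\pi(2s+1)},\qquad \Gamma=\log_2\frac{2h}{h_*}.$$

The numbers $\gamma$ and $\epsilon$ have the same sign, and $\epsilon\le0$ implies $p>\pi+2$. The rate is $\varphi_n(h)=S+D$, where

$$S=\begin{cases}\lambda^p\,h\,h_*^{-p/2},&h\le h_*,\\ \lambda^p\max\big(h_*^{1-p/2},\,h^{1-p/2}\big),&h>h_*,\end{cases}$$

$$D=M^{\frac p{2s+1}}\,n^{-\alpha_1p}\times\begin{cases}h^\gamma,&h>h_*,\ \epsilon>0,\\ \Gamma^{\alpha_1p+(1-\pi/r)_+},&h>h_*,\ \epsilon=0,\\ 0,&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *There are $C,\eta_0>0$ such that, for $n$ large, every $d\ge4\sqrt{\max(p,2)}$, every $M$ satisfying (3.1) and every interval $I$ of length $h\in(0,1]$, the estimator (2.3) satisfies*

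$$\sup_{f\in B^s_{\pi,r}(M;I)}R_I(\hat f_n,f)+n^{\eta_0}R_I(\hat f_n,0)\le Cd^p\,\varphi_n(h).$$

The second term records that $\hat f_n$ is polynomially faster at a very smooth function, as an adaptive estimator should be. The next theorem shows that no estimator with this property has a better rate, even if it is built for $I$ and $f$ is smooth everywhere.

**Theorem 3.2.** *Let $\eta>0$, and let the constants also depend on $\eta$. For $n$ large, every $M$ satisfying (3.1), every interval $I$ of length $h$, every $f_0\in B^s_{\pi,r}(M/2)$ and every estimator $\check f$, which may depend on $I,p,s,\pi,r,M$ and $g$,*

$$\sup_{f\in B^s_{\pi,r}(M)}R_I(\check f,f)+n^\eta R_I(\check f,f_0)\ge c\,\varphi_n(h).$$

*The second term on the left can be omitted if $h\ge n^\eta h_*$ or if $D\ge S$.*

For $p\ge2$, $\epsilon>0$ and $h>h_*$, substituting $M=\lambda h_*^{-a}$ gives

$$D/S=(h/h_*)^\gamma(\log n)^{-\alpha_1p}. \tag{3.2}$$

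There are thus three regimes in the regular zone. Below $h_*$, the risk per unit length is the adaptive pointwise rate. Between $h_*$ and $h_*(\log n)^{\alpha_1p/\gamma}$, the risk is that of one undetectable bump, and its order does not depend on $h$. On all longer intervals, $\hat f_n$ is minimax with no logarithm.

For $p=2$, $\pi=r=\infty$ and fixed $M$, we get

$$\frac{\varphi_n(h)}h\asymp n^{-2\alpha_1}+\min\Big\{\Big(\frac{\log n}n\Big)^{2\alpha_1},\ \frac{\log n}{nh}\Big\}.$$

This is the benchmark in Theorem 3 of Cai and Low (2005). It is now attained without knowledge of $I$ and without the factor $\log\log n$ of their Theorem 4. Our proof also covers their white noise model: take the observed coefficients as $y_\nu$, $\sigma=n^{-1/2}$, and the identity as the operator $\Pi$ of Section 4.

Taking $h=1$ in both theorems gives the global result.

**Corollary 3.1.** *Fix $M>0$ and $d\ge4\sqrt{\max(p,2)}$. The maximum of $\mathbb E_f\|\hat f_n-f\|_p^p$ over $B^s_{\pi,r}(M)$ and the minimax risk are both of order*

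$$\begin{cases}n^{-\alpha_1p},&\epsilon>0,\\ (\log n/n)^{\alpha_2p}(\log n)^{(1-\pi/r)_+},&\epsilon=0,\\ (\log n/n)^{\alpha_2p},&\epsilon<0.\end{cases}$$

Compared with Chesneau (2007, Theorem 3.1), the factor $(\log n)^{\alpha_1p}$ for $\epsilon>0$, $\pi<p$ disappears. The critical exponent $(p-\pi/r)_+$ drops to $(1-\pi/r)_+$.

*Comments on the threshold constant.* The choice $d=4\sqrt{\bar p}$ with $\bar p\ge2$ serves all $p\le\bar p$. Given any $u_n\to\infty$, the choice $d=\log u_n$ gives the bound $O(u_n\varphi_n(h))$ for every $p<\infty$. The following theorem shows that a bounded factor is out of reach.

**Theorem 3.3.** *Fix $M>0$, $\pi<\infty$, $r$ and $1/\pi<s<s'$. Suppose that a sequence of estimators $\check f_n$ attains the rate of Corollary 3.1 over $B^{s'}_{\pi,r}(M)$ for every $p\ge2$, with constants depending on $p$. Then, for every $p>\pi(2s+1)$,*

$$(n/\log n)^{\alpha_2p}\sup_{f\in B^s_{\pi,r}(M)}\mathbb E_f\|\check f_n-f\|_p^p\longrightarrow\infty.$$

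The obstruction comes from the sparse zone and from the growing moment in the risk. It does not conflict with Schmidt-Hieber (2013), who adapts to all $p$ over Hölder balls for the risk $\mathbb E\|\cdot\|_p$.

## 4. Proof of Theorem 3.1

It suffices to treat $p\ge2$. For $p<2$, Hölder's and Jensen's inequalities bound the risk by $h^{1-p/2}$ times the power $p/2$ of the quadratic risk. The quantities $S$ and $D$ transform in exactly the same way.

Let $\mathbb P_X$ and $\mathbb E_X$ denote probability and expectation given the design. Let $\Pi F$ be the cellwise least squares fit to the noiseless values $F(X_i)$. Write

$$\theta_\nu=\langle\Pi f,\psi_\nu\rangle,\qquad \xi_\nu=y_\nu-\theta_\nu,\qquad \Xi=\langle\tilde f-\Pi f,1\rangle+\sum_{\nu\in\hat T}\xi_\nu\psi_\nu.$$

The coefficients $\theta_\nu$ and $\xi_\nu$ are indexed by $|\nu|<J$. We have

$$\hat f_n-f=(P_J\Pi f-f)+\Xi-\sum_{\nu\notin\hat T}\theta_\nu\psi_\nu. \tag{4.1}$$

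Let $T_0$ be the set of nodes having a descendant $\nu$ with $|\theta_\nu|>\sigma$. Let $j(x)$ be the largest level of a node $\mu\in T_0$ with $x\in\tilde Q_\mu$, and put $j(x)=-1$ if there is none. Both depend only on $f$ and the design.

Proposition 4.1 controls the two random terms of (4.1).

**Proposition 4.1.** *Let $p\ge2$ and $d\ge4\sqrt p$. For every $f$ and every design with $\sigma\le1$, we have*

- *the moment inequality*
$$\mathbb E_X|\Xi(x)|^p\le C\sigma^p2^{j(x)p/2}\quad\text{for all }x; \tag{4.2}$$
- *the block inequality*
$$\|\theta_{\mathcal B\setminus\hat T}\|_2^2\le Z^2\sigma^2\,\#\mathcal B\quad\text{for all rooted blocks }\mathcal B, \tag{4.3}$$
*where $Z\ge1$ is a random variable with $\mathbb E_XZ^p\le Cd^p$.*

The effect of the design is described by the next lemma, which is proved at the end of the section.

**Lemma 4.1.** *There is an event $\Omega$, depending only on the design, with $\mathbb P(\Omega^c)\le Cne^{-c(\log n)^2}$, on which $c\le n\sigma^2\le C$. On $\Omega$, every $f^\circ\in B^s_{\pi,r}(M)$ satisfies*

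$$\|P_J\Pi f^\circ-f^\circ\|_\infty\le CM2^{-J(s-1/\pi)},\qquad \|P_J\Pi f^\circ-f^\circ\|_\pi\le CM2^{-Js}, \tag{4.4}$$

*and there is a sequence $(\omega_j)$ with $\|\omega\|_r\le C$ such that*

$$\big\|(\langle\Pi f^\circ,\psi_\nu\rangle)_{j\le|\nu|<J}\big\|_\pi\le M\omega_j2^{-ja},\qquad 0\le j<J. \tag{4.5}$$

*Proof of Proposition 4.1.* For $F\in\mathbb L^2$, put $F_Q=\int_QFe_Q$. Given the design, $\langle\tilde f-\Pi f,F\rangle$ is centered Gaussian with variance

$$\sum_QF_Q^\top G_Q^{-1}F_Q\le\sigma^2\|F\|_2^2.$$

So $\xi$ has covariance at most $\sigma^2$ times the identity, and $\mathbb E_X\exp(\|\xi_{\mathcal B}\|_2^2/(4\sigma^2))\le2^{\#\mathcal B/2}$.

The number of blocks with a given top and $m$ nodes is at most the $m$th Catalan number, hence at most $4^m$. If $\varrho(u)=4\sqrt2\,e^{-u^2/4}\le1/2$, Markov's inequality and a union bound give, for each node $\mu$,

$$\mathbb P_X\big(\exists\,\mathcal B\text{ with top }\mu:\ \#\mathcal B\ge m,\ \|\xi_{\mathcal B}\|_2\ge u\sigma\sqrt{\#\mathcal B}\big)\le2\varrho(u)^m. \tag{4.6}$$

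• *The block inequality.* Put $Z=d+\max_{\mathcal B}\|\xi_{\mathcal B}\|_2/(\sigma\sqrt{\#\mathcal B})$, the maximum being over rooted blocks. Then (4.3) follows from (2.4) and the triangle inequality. The bound on $\mathbb E_XZ^p$ follows from (4.6) with $m=1$.

• *The moment inequality.* Let $x\in\tilde Q_\nu$ with $|\nu|=j>j(x)$, and let $\mu$ be the ancestor of $\nu$ at level $j(x)+1$. Since $x\in\tilde Q_\mu$, we have $\mu\notin T_0$. So $|\theta|\le\sigma$ at all descendants of $\mu$.

If $\nu\in\hat T$, then $\#\hat T_\mu\ge j-j(x)$, and (2.5) gives $\|\xi_{\hat T_\mu}\|_2\ge(d-1)\sigma\sqrt{\#\hat T_\mu}$. Now $(d-1)^2\ge10p\ge(8p+10)\log2$, which means that $\varrho(d-1)\le4^{-p}$. By (4.6),

$$\mathbb P_X(\nu\in\hat T)\le2\cdot4^{-p(j-j(x))}.$$

By the Cauchy–Schwarz inequality, every node with $x\in\tilde Q_\nu$ therefore satisfies

$$\big(\mathbb E_X|\xi_\nu|^p\mathbf 1_{\{\nu\in\hat T\}}\big)^{1/p}\le C\sigma2^{-(|\nu|-j(x))_+}.$$

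Each level has a bounded number of such nodes. Minkowski's inequality yields

$$(\mathbb E_X|\Xi(x)|^p)^{1/p}\le C\sigma+C\sigma\sum_{j\ge0}2^{j/2-(j-j(x))_+}\le C\sigma2^{j(x)/2}.\qquad\square$$

*Proof of Theorem 3.1.* Let $f=f^\circ$ on $I^*$, with $f^\circ\in B^s_{\pi,r}(M)$. Put

$$H=\lambda h_*^{-1/2}=Mh_*^{s-1/\pi},\qquad h_0=(M\sqrt n)^{-1/a}=h_*(\log n)^{-1/(2a)}.$$

By (3.1), $2^{-J}\le n^{-1+\delta/a}\le h_0\le h_*\le n^{-\delta/(2a)}$ for $n$ large. If $h\le h_*$, then $S=hH^p$. If $h>h_*$, then

$$S=h_*H^p=\lambda^2H^{p-2}\ge\lambda^ph^{1-p/2}. \tag{4.7}$$

When $h>h_*$ and $\epsilon>0$, define the real number $j_0$ by $2^{j_0(s+1/2)}=M\sqrt n\,h^{-1/\pi}$. Then $2^{j_0}\le1/h_0\le2^J$ and $D=hn^{-p/2}2^{j_0p/2}$. For all $j$ and all finite $q\ge0$,

$$2^{j(p/2-1)}\,n^{-(p-q)/2}\,(h2^j)^{1-q/\pi}\,(M2^{-ja})^q=D\,2^{-(j-j_0)(q(s+1/2)-p/2)}. \tag{4.8}$$

The factor $q(s+1/2)-p/2$ equals $\epsilon$ for $q=\pi$ and $sp$ for $q=p$.

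• *Localization.* Let $j_I$ be the smallest integer with $(2A+2)2^{-j_I}\le\max(h,h_*)$. Then $0\le j_I<J$ for $n$ large. For $j\ge j_I$, put

$$\Lambda_j=\{\nu:\ |\nu|=j,\ \tilde Q_\nu\cap I\ne\emptyset\}.$$

If $\nu\in\Lambda_j$ and $j_I\le j\le J$, every cell meeting $\tilde Q_\nu$ lies in $I^*$. So $\Pi f=\Pi f^\circ$ on $\tilde Q_\nu$. It follows that $P_J\Pi f=P_J\Pi f^\circ$ on $I$. It also follows that $\theta_\mu=\langle\Pi f^\circ,\psi_\mu\rangle$ for every descendant $\mu$ of a node of $\Lambda_j$.

We first work on $\Omega$. Let $\mathcal U,\mathcal V,\mathcal W$ be the values of $\mathbb E_X\int_I|\cdot|^p$ at the three terms of (4.1).

• *The upper bound for $\mathcal U$.* We use (4.4). If $h\le h_*$, the first bound gives $\mathcal U\le ChH^p=CS$. If $h>h_*$ and $\pi\le p$, the two bounds together give

$$\mathcal U\le CM^p2^{-J(p(s-1/\pi)+1)}\le Ch_*H^p=CS.$$

If $h>h_*$ and $\pi>p$, then $\epsilon>0$, and Hölder's inequality gives $\mathcal U\le Ch^{1-p/\pi}M^p2^{-Jsp}$. This is at most $CD$, by (4.8) with $q=p$ and $j=J$.

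• *The upper bound for $\mathcal V$.* By (4.2), $\mathcal V\le Cn^{-p/2}\int_I2^{j(x)p/2}dx$.

Let $j\ge j_I$. If $x\in I$ and $j(x)\ge j$, then $x\in\tilde Q_\nu$ for some $\nu\in T_0\cap\Lambda_j$. Each such $\nu$ has its own descendant with $|\theta|>\sigma$. By (4.5), $T_0\cap\Lambda_j$ is empty when $2^j>C/h_0$. Hence $2^{j(x)}\le C/h_0$ on $I$, and

$$\mathcal V\le Ch\,(nh_0)^{-p/2}=Ch\,(Mh_0^{s-1/\pi})^p\le ChH^p.$$

This settles the case $h\le h_*$. It also settles the case $h>h_*$, $\pi=\infty$, where $h(nh_0)^{-p/2}=D$.

Let now $h>h_*$ and $\pi<\infty$. By (4.5), $\#(T_0\cap\Lambda_j)\le C(\sqrt nM\omega_j2^{-ja})^\pi$. Each $\tilde Q_\nu$ has length at most $C2^{-j}$, and $a\pi+1-p/2=\epsilon$. Therefore

$$\mathcal V\le Cn^{-p/2}h^{1-p/2}+C\sum_{j\ge j_I,\ 2^j\le C/h_0}\min\big\{hn^{-p/2}2^{jp/2},\ n^{-(p-\pi)/2}M^\pi\omega_j^\pi2^{-j\epsilon}\big\}.$$

The first term is at most $CS$ by (4.7). For the sum, we distinguish the three zones.

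– If $\epsilon>0$, (4.8) with $q=0$ and $q=\pi$ bounds the summand by $CD\min\{2^{(j-j_0)p/2},2^{-(j-j_0)\epsilon}\}$. The sum is at most $CD$.

– If $\epsilon<0$, the sum is at most $Cn^{-(p-\pi)/2}M^\pi h_0^\epsilon=CM^ph_0^{p(s-1/\pi)+1}\le CS$.

– If $\epsilon=0$, then $\pi=p/(2s+1)$, $(p-\pi)/2=\alpha_1p$ and $S=M^\pi(\log n/n)^{\alpha_1p}$. The sum has at most $\Gamma+C\log\log n$ terms. By Hölder's inequality it is at most
$$CM^\pi n^{-\alpha_1p}(\Gamma+\log\log n)^{(1-\pi/r)_+}\le C(D+S).$$

• *The upper bound for $\mathcal W$.* We use a deterministic lemma, proved below.

**Lemma 4.2.** *Let $p\ge2$, $c\le n\sigma^2\le C$ and $\|\omega\|_r\le C$. Suppose that $(v_\nu)_{|\nu|<J}$ satisfies*

$$\|v_{\mathcal B}\|_2^2\le\sigma^2\,\#\mathcal B\ \text{ for all rooted blocks }\mathcal B,\qquad \|v_{\Lambda_j}\|_\pi\le M\omega_j2^{-ja}\ \text{ for }j_I\le j<J.$$

*Then $\int_I|\sum_\nu v_\nu\psi_\nu|^p\le C\varphi_n(h)$.*

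By (4.3) and (4.5), the lemma applies to $v_\nu=Z^{-1}\theta_\nu\mathbf 1_{\{\nu\notin\hat T\}}$. Hence $\mathcal W\le C\varphi_n(h)\,\mathbb E_XZ^p\le Cd^p\varphi_n(h)$.

• *The event $\Omega^c$.* We have $|f|\le CM$ on $I^*$. Either $\hat f_n=0$ or $\sigma\le1$. In the second case, (2.4) applied to paths from the root gives $|y_\nu|\le d\sqrt J$ for $\nu\notin\hat T$. So $\|\hat f_n-P_J\tilde f\|_\infty\le Cdn$. On the cells contained in $I^*$, we have $|\tilde f|\le Cn2^J(M+\max_i|z_i|)$, and these cells determine $P_J\tilde f$ on $I$.

In both cases the conditional risk is at most $Cd^phn^C$. By Lemma 4.1, $\Omega^c$ contributes at most $Cd^phn^{-p/2}$ to the risk.

• *Conclusion.* For $f=0$ we have $\mathcal U=\mathcal W=0$ and $j(x)=-1$, so $R_I(\hat f_n,0)\le Cd^phn^{-p/2}$. It remains to check that $\varphi_n(h)/(hn^{-p/2})\ge n^{\eta_0}$ for some $\eta_0>0$. If $h\le h_*$, this ratio is at least $h_*^{-p/2}$. If $h>h_*$, it is at least $(M\sqrt n)^{p/(2s+1)}$ when $\epsilon>0$, and at least $h_*^{1-p/2}$, with $p>2$, when $\epsilon\le0$. By (3.1), each of these exceeds a fixed positive power of $n$. $\square$

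*Proof of Lemma 4.2.* Taking for $\mathcal B$ the path from the root to $\nu$ gives $|v_\nu|\le\sigma\sqrt J\le C\lambda$. Since $2^{j_I}\le C/h_*$ and $a>1/2$, we have on $I$

$$\sum_\nu|v_\nu\psi_\nu|\le C\lambda2^{j_I/2}+C\sum_{j\ge j_I}2^{j/2}\min(\lambda,M2^{-ja})\le CH. \tag{4.9}$$

This proves the lemma for $h\le h_*$.

Let $h>h_*$. The levels $j<j_I$ contribute at most $Ch(\lambda h^{-1/2})^p\le CS$. At the levels $j\ge j_I$ only the nodes of $\Lambda_j$ matter, and $\#\Lambda_j\le N_j:=C_0h2^j$ for a constant $C_0$.

• *Splitting the coefficients.* We use a step-up rule of the kind studied by Abramovich et al. (2006). Let $v_{j,(1)}\ge v_{j,(2)}\ge\dots$ be the ordered values of $|v_\nu|$, $\nu\in\Lambda_j$. Let $m_j$ be the largest $m$ such that

$$v_{j,(m)}^2\ge2\sigma^2\log_2(8N_j/m),$$

with $m_j=0$ if there is none. Let $v'$ consist of the $m_j$ largest entries in each $\Lambda_j$, and $v''$ of the other entries in the $\Lambda_j$.

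• *The contribution of $v'$.* Put $L=\sum_jm_j\log_2(8N_j/m_j)$, where terms with $m_j=0$ vanish. By construction, $\|v'\|_2^2\ge2\sigma^2L$.

For $i\ge j_I$, the level-$i$ ancestor of a node of $\Lambda_j$ lies in $\Lambda_i$. So $m$ nodes of $\Lambda_j$ have at most

$$\sum_{i=j_I}^j\min(m,N_i)\le m\log_2(8N_j/m)$$

ancestors at levels $\ge j_I$. At levels $<j_I$, all the $\Lambda_j$ together have at most $j_I\,\#\Lambda_{j_I}\le C\log n$ ancestors. Thus $v'$ is supported in a rooted block of at most $L+C\log n$ nodes, and

$$\|v'\|_2^2\le\sigma^2L+C\lambda^2\le\tfrac12\|v'\|_2^2+C\lambda^2.$$

Hence $\|v'\|_2^2\le C\lambda^2$, for all levels together. By orthonormality, (4.9) and (4.7),

$$\int_I\Big|\sum_\nu v'_\nu\psi_\nu\Big|^p\le CH^{p-2}\|v'\|_2^2\le CS.$$

• *The contribution of $v''$.* For $m>m_j$, we have $v_{j,(m)}^2<2\sigma^2\log_2(8N_j/m)$. So at most $8N_j2^{-u^2/2}$ entries of $v''$ at level $j$ have modulus at least $u\sigma$. Integrating this bound gives

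$$\sum_{\nu\in\Lambda_j}|v''_\nu|^p\mathbf 1_{\{|v''_\nu|\ge u\sigma\}}\le CN_j\sigma^p2^{-u^2/4},\qquad u\ge0. \tag{4.10}$$

Put $U_j=2^{j(p/2-1)}\sum_{\nu\in\Lambda_j}|v''_\nu|^p$. By (2.2), any set of levels contributes at most $C(\sum_jU_j^{1/p})^p$, the sum being over that set.

– *The case $\epsilon>0$.* For $j\le j_0$, (4.10) with $u=0$ gives $U_j\le CD2^{(j-j_0)p/2}$. For $j>j_0$, take $u^2=4p(j-j_0)$ and $q=\min(p,\pi)$. By Hölder's inequality, the $p$th powers of the entries of modulus below $u\sigma$ sum to at most $C(u\sigma)^{p-q}N_j^{1-q/\pi}(M2^{-ja})^q$. With (4.8) and (4.10), we obtain

$$U_j\le CD\Big(u^{p-q}\,2^{-(j-j_0)\min(\epsilon,sp)}+2^{-(j-j_0)p/2}\Big).$$

Therefore $\sum_jU_j^{1/p}\le CD^{1/p}$.

– *The case $\epsilon<0$.* Here $p>\pi$. The inequalities $\|\cdot\|_p\le\|\cdot\|_\pi$ and $|v_\nu|\le C\lambda$ give, respectively,

$$U_j\le CS\,(2^jh_*)^{-p(s-1/\pi)-1},\qquad U_j\le CS\,(2^jh_*)^{-\epsilon}. \tag{4.11}$$

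Use the first bound when $2^jh_*>1$ and the second otherwise. This gives $\sum_jU_j^{1/p}\le CS^{1/p}$.

– *The case $\epsilon=0$.* The first bound in (4.11) still holds, so the levels with $2^jh_*>1$ contribute at most $CS$. The other levels $j\ge j_I$ form a set $\mathcal J$ with at most $\Gamma$ elements. On these levels,

$$|v''_\nu|^2\le2\sigma^2\log_2(8N_j)\le t^2:=C\Gamma/n.$$

We sum them by the pointwise argument of Hedberg (1972). Let $\Phi(x)$ be the maximum of $2^{|\nu|(s+1/2)}|v''_\nu|$ over the nodes with $|\nu|\in\mathcal J$ and $x\in\tilde Q_\nu$. Then

$$\sum_{|\nu|\in\mathcal J}|v''_\nu\psi_\nu(x)|\le C\sum_{j\in\mathbb Z}\min\big(t2^{j/2},\Phi(x)2^{-js}\big)\le Ct^{\frac{2s}{2s+1}}\Phi(x)^{\frac1{2s+1}}.$$

Since $p=\pi(2s+1)$, the integral of the $p$th power is at most

$$Ct^{p-\pi}\int\Phi^\pi\le Ct^{p-\pi}\sum_{j\in\mathcal J}2^{ja\pi}\|v_{\Lambda_j}\|_\pi^\pi\le Ct^{p-\pi}M^\pi\Gamma^{(1-\pi/r)_+}\le CD.\qquad\square$$

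*Proof of Lemma 4.1.* The eigenvalues of $\mathbb EG_Q$ lie in $[ng_0,ng_1]$. Let $n_Q$ be the number of design points in $Q$. Each entry of $G_Q$, and also $2^Jn_Q$, is a sum of $n$ i.i.d. variables whose modulus and variance are at most $C2^J$. By Bernstein's inequality, it deviates from its mean by more than a small fixed multiple of $n$ with probability at most $2e^{-cn2^{-J}}$.

A union bound gives an event $\Omega$ of the stated probability on which, for all cells, $n_Q\le2g_1n2^{-J}$ and the eigenvalues of $G_Q$ lie in $[ng_0/2,2ng_1]$. On $\Omega$ we have $c\le n\sigma^2\le C$. The formula for the fit also gives $\sup_Q|\Pi F|\le C\sup_Q|F|$ for every $F$.

Let $\rho=f^\circ-P_Jf^\circ$, and let $\beta_j$ be the coefficients of $f^\circ$. A wavelet of level $j\ge J$ meets a bounded number of cells, so

$$\big\|(\sup\nolimits_Q|\rho|)_Q\big\|_\pi\le C\sum_{j\ge J}2^{j/2}\|\beta_j\|_\pi\le CM2^{-J(s-1/\pi)}.$$

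Thus $\rho$ and $\Pi\rho$ both have sup norm at most $CM2^{-J(s-1/\pi)}$ and $\mathbb L^\pi$ norm at most $CM2^{-Js}$.

The operator $\Pi$ fixes $V_J$, so $\Pi f^\circ=P_Jf^\circ+\Pi\rho$. Hence $P_J\Pi f^\circ-f^\circ=P_J\Pi\rho-\rho$, which gives (4.4). For $j<J$, (2.2) gives

$$b_j:=2^{ja}\big\|(\langle\Pi f^\circ,\psi_{j,k}\rangle)_k\big\|_\pi\le2^{ja}\|\beta_j\|_\pi+CM2^{-(J-j)s}.$$

So $\|b\|_r\le CM$. Then (4.5) holds with $\omega_j=M^{-1}\sum_{j\le i<J}2^{-(i-j)a}b_i$, and $\|\omega\|_r\le C$ by Young's inequality. $\square$

## 5. Proofs of Theorems 3.2 and 3.3

The Kullback–Leibler divergence in (2.1) satisfies $K(\mathbb P_f,\mathbb P_{f'})\le ng_1\|f-f'\|_2^2/2$. We use two standard facts. First, for any event $E$,

$$\mathbb P_f(E)\log\big(1/\mathbb P_{f'}(E)\big)\le K(\mathbb P_f,\mathbb P_{f'})+\log2. \tag{5.1}$$

Second, if $N$ laws have pairwise divergences at most $K$, any test between them has average error at least $1-(K+\log2)/\log N$ (Fano's inequality).

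The two-point arguments below follow Lepski (1990), Brown and Low (1996) and Cai and Low (2005). Spreading the prior over many levels in the critical zone is an idea of Donoho et al. (1997). We may assume that the risks involved are finite.

Fix $C_1\ge8$ such that, whenever $h2^j\ge C_1$, at least $h2^j/2$ wavelets of level $j$ are supported in $I$.

**Lemma 5.1.** *Let $\mathcal J$ be a finite set of levels, with a single element if $p<2$. Let $t>0$, and let $m_j\ge1$ be integers such that, for $j\in\mathcal J$ and some constant $C_2$,*

$$h2^j\ge C_1m_j,\qquad nt^2\le C_2\log(h2^j/m_j),\qquad \big\|(2^{ja}m_j^{1/\pi}t)_{j\in\mathcal J}\big\|_r\le C_2M.$$

*Then every estimator satisfies*

$$\sup_{f\in B^s_{\pi,r}(M)}R_I(\check f,f)\ge c\,t^p\sum_{j\in\mathcal J}2^{j(p/2-1)}m_j,$$

*where $c>0$ also depends on $C_2$.*

*Proof.* At each level $j\in\mathcal J$, form $m_j$ disjoint groups of $n_j=\lfloor h2^j/(2m_j)\rfloor\ge4$ wavelets supported in $I$. Choose one wavelet uniformly and independently in each group, and let $f$ be $\tau t$ times their sum. For a small constant $\tau>0$, $f$ lies in the ball and $ng_1\tau^2t^2\le\frac14\log n_j$.

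Fix a group and condition on the choices in all other groups. Estimate the chosen node by maximizing $\int_I\check f\psi_\nu$ over the group. By Fano's inequality, this fails with probability at least $1/4$. When it fails, some coefficient in the group is estimated with error at least $\tau t/2$.

It remains to apply the inequality

$$\sum_{j\in\mathcal J}2^{j(p/2-1)}\sum_k|\langle F,\psi_{j,k}\rangle|^p\le C\|F\|_p^p$$

to $F=(\check f-f)\mathbf 1_I$, and to average over $f$. For one level, this inequality is (2.2). For $p\ge2$, give the node $(j,k)$ mass $2^{-j}$. The map $F\mapsto(2^{j/2}\langle F,\psi_{j,k}\rangle)_{j,k}$ is then bounded for $p=2$ and $p=\infty$, and the inequality follows from the Riesz–Thorin theorem. $\square$

*Proof of Theorem 3.2.* We bound the left side from below by $cS$ and by $cD$ in turn.

• *The term $S$.* Put $w=h$ if $p<2$ and $h>h_*$, and $w=h_*$ otherwise. Then $h_*\le w\le1$ and $S=\min(h,w)\lambda^pw^{-p/2}$. Take an interval $I'\subset I$ of length $\min(h,w)$, and the level $j$ with $2^{-j}\le w<2^{1-j}$. Set

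$$F=\tau\lambda\sum_{k:\ \tilde Q_{j,k}\cap I'\ne\emptyset}\phi_{j,k}.$$

On $I'$ we have $F=\tau\lambda2^{j/2}$, so $\int_{I'}|F|^p\ge\tau^pS$. The sum has a bounded number of terms, so $\|F\|_2\le C\tau\lambda$.

The function $F$ has a bounded number of nonzero wavelet coefficients at each level below $j$, and none at the other levels. Its Besov norm is thus at most $C\tau\lambda2^{ja}\le C\tau M$. For $\tau$ small and $n$ large, $f_1=f_0+F$ lies in $B^s_{\pi,r}(M)$ and

$$K(\mathbb P_{f_1},\mathbb P_{f_0})+\log2\le\tfrac\eta2\log n.$$

Let $E$ be the event $\|\check f-f_0\|_{\mathbb L^p(I')}\ge\frac12\|F\|_{\mathbb L^p(I')}$. If $\mathbb P_{f_0}(E)\ge n^{-\eta}$, then $n^\eta R_I(\check f,f_0)\ge cS$. Otherwise (5.1) gives $\mathbb P_{f_1}(E)\le1/2$, and the triangle inequality on $E^c$ gives $R_I(\check f,f_1)\ge cS$.

• *The term $D$ for $h>h_*$ and $\epsilon>0$.* Define $j_0$ as in Section 4, now for any $p\ge1$. Then

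$$h2^{j_0}=(h/h_0)^{a/(s+1/2)}\ge(\log n)^{1/(2s+1)}.$$

Apply Lemma 5.1 with the single level $j=\lceil j_0\rceil$, $m_j=\lfloor h2^j/C_1\rfloor$ and $t=n^{-1/2}$. The maximal risk is at least $chn^{-p/2}2^{j_0p/2}=cD$.

• *The term $D$ for $h>h_*$ and $\epsilon=0$.* Here $a\pi+1=p/2$. Put $x=h/h_*\le n$, and let $x_0$ be a large constant. If $x\le x_0$, then $D<S$ for $n$ large and there is nothing to prove. Otherwise put

$$t=\sqrt{\log x/n},\qquad h_t=(t/M)^{1/a}\le h_*.$$

The number of levels $j$ with $x^{-1/p}\le2^jh_t\le x^{-1/(2p)}$ is of order $\log x$. Let $\mathcal J$ consist of all of them if $r>\pi$, and of one of them if $r\le\pi$. Set

$$m_j=\big\lfloor(\#\mathcal J)^{-\pi/r}(2^jh_t)^{-a\pi}\big\rfloor.$$

For $x_0$ large, $m_j\ge1$. Moreover,

$$2^{ja}m_j^{1/\pi}t\le M(\#\mathcal J)^{-1/r},\qquad h2^j/m_j\ge x\,(2^jh_t)^{p/2}\ge x^{1/2}.$$

Lemma 5.1 applies, and bounds the maximal risk from below by $cM^\pi t^{p-\pi}(\#\mathcal J)^{1-\pi/r}\ge cD$.

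• *Omitting the second term.* The two bounds for $D$ do not involve $f_0$, which settles the case $D\ge S$.

Let $h\ge n^\eta h_*$. If $\epsilon=0$, then $\Gamma\ge c\log n$, so $D\ge cS$. If $\epsilon>0$ and $p\ge2$, then $D\ge S$ by (3.2). This extends to $p<2$, where $D/S$ is the power $p/2$ of its value for $p=2$. If $\epsilon<0$, Lemma 5.1 with one level $2^{-j}\asymp h_*$, $m_j=1$ and $t=\lambda$ bounds the maximal risk from below by $cS$. $\square$

*Proof of Theorem 3.3.* Fix $b\ge1$ and put $t=b\lambda$. Let $j$ be the largest level with $2^{ja}t\le M$. Then $f_1=t\psi_{j,0}$ lies in $B^s_{\pi,r}(M)$. Let

$$E=\{|\langle\check f_n,\psi_{j,0}\rangle|\ge t/2\}.$$

Put $a'=s'+1/2-1/\pi>a$, and take any $q>\pi(2s'+1)$. The hypothesis, applied with the exponent $q$ at $f=0$, reads $\mathbb E_0\|\check f_n\|_q^q\le C_q\lambda^{q-(q/2-1)/a'}$. On the other hand, (2.2) gives

$$\mathbb E_0\|\check f_n\|_q^q\ge c_q2^{j(q/2-1)}t^q\,\mathbb P_0(E)\ge c_q\lambda^{q-(q/2-1)/a}\,\mathbb P_0(E).$$

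Hence $\mathbb P_0(E)\le C_q\lambda^{(q/2-1)(1/a-1/a')}$. Since $q$ is arbitrary, $\log(1/\mathbb P_0(E))/\log n\to\infty$. As $K(\mathbb P_{f_1},\mathbb P_0)\le g_1b^2\log n$, inequality (5.1) shows that $\mathbb P_{f_1}(E)\to0$.

On $E^c$, the coefficient of $\psi_{j,0}$ in $f_1$ is estimated with error at least $t/2$. By (2.2), for $n$ large,

$$\mathbb E_{f_1}\|\check f_n-f_1\|_p^p\ge c\,2^{j(p/2-1)}t^p\ge c\,b^{2\alpha_2p}(\log n/n)^{\alpha_2p},$$

where $c$ does not depend on $b$. Letting $b\to\infty$ completes the proof. $\square$
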